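# Lattice Attacks on Deterministic Fair Classifiers, and When They Are Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized Fair Bayes Optimal Classifier (BOC) is robust to adversarial distribution shift, and it tosses a coin at only one point. We study the cost of removing that coin, for Demographic Parity with two groups on a discrete domain. Let $\lambda(P,\epsilon)$ be the largest $t\le\epsilon$ such that the within-group point masses of $P$ are $\epsilon$-close in $\ell_1$ to multiples of $t$. For every $P$, some shift of size $\epsilon$ leaves deterministic classifiers of unfairness $\tau$ an advantage of at most $2\tau/\lambda(P,\epsilon/3)$ over the best constant classifier. Conversely, suppose both groups have constant mass and no point has mass above $c\epsilon^5$. Then tolerance $\lambda(P,O(\epsilon))$ lets deterministic classifiers match the randomized Fair BOC up to $O(\epsilon)$ under every such shift.

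Malicious noise, which can only mix in new mass, behaves differently. Let $T(m)$ be the mass outside the $m$ heaviest points. If $\liminf mT(m)=0$, arbitrarily little noise can make the constants the only exactly fair deterministic classifiers. Otherwise, an exactly fair deterministic classifier can be repaired after small noise, provided its disparity can be moved in each direction at infinitely many points. For Zipf laws the transition is at exponent 2.

## 1. Introduction

Group-fairness constraints require a classifier to equalize some rate across demographic groups, such as the selection rate or the true positive rate (Dwork et al., 2012; Hardt et al., 2016). These rates depend on the data distribution, so an adversary who alters the data also alters the set of admissible classifiers. Fair learning can therefore be more fragile under malicious noise (Kearns & Li, 1988) than unconstrained learning (Konstantinov & Lampert, 2022; Blum et al., 2024).

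Anonymous (2025) studies this effect when all classifiers are available. That paper gives a four-point distribution on which an arbitrarily small shift halves the accuracy of the deterministic Fair BOC. It then proves that the accuracy of the randomized Fair BOC is locally Lipschitz, even though this classifier randomizes on at most one point. Approximate fairness and simultaneous fairness notions are left open.

One could hope to reduce the number of randomized points from one to zero. The counterexample has four heavy points and demands exact parity. Realistic feature spaces, such as spaces of texts, have very many light points, and practitioners accept some tolerance. We show that light points alone do not restore robustness, and we give bounds on the tolerance that does.

### 1.1. Overview of Our Results

Our first two results concern Demographic Parity under shifts in total variation.

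- Theorem 1 (Section 3.1) is a lower bound for **every** discrete distribution. When the tolerance is well below the *lattice scale* $\lambda$ of the distribution, the adversary can make deterministic classifiers barely better than constants.
- Theorem 2 (Section 3.2) shows that this attack is optimal, up to a constant factor in the size of the shift, whenever both groups have constant mass and all points have mass at most $c\epsilon^5$. Nothing else is assumed about the masses or the labels.

The remaining results concern malicious noise.

- Theorem 3 (Section 4.1) gives a necessary and sufficient condition for a nontrivial, exactly fair deterministic classifier to survive small noise. The condition on the distribution is $\liminf mT(m)>0$.
- Theorem 4 (Section 4.2) bounds the required tolerance from below for all distributions, and from above under regularity conditions. For a family of Zipf distributions with exponent $s$, Corollary 1 gives the tight orders:

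| Tolerance $\tau_s(\epsilon)$ | $1<s\le2$ | $s>2$ |
|---|---|---|
| Total variation shift | $\epsilon^{s/(s-1)}$ | $\epsilon^{s/(s-1)}$ |
| Malicious noise | $0$ | $\epsilon^{(s-1)/(s-2)}$ |

- Theorem 5 (Appendix B) gives the analogous tail threshold for Equal Opportunity and Predictive Equality. Theorem 6 shows that no discrete tail is heavy enough when two of the three notions must hold exactly.

### 1.2. Arithmetic Intuition Behind our Results

Suppose all masses in one group are multiples of $1/N$, and all masses in the other are multiples of $1/(N+1)$. The two grids meet only at $0$ and $1$, so a deterministic classifier with nearly equal selection rates is nearly constant. The *lattice attack* rounds the distribution to such a pair of grids, as coarse as the budget allows.

The learner repairs a classifier by flipping a few decisions, which is a subset sum problem. We prove that when all points are light, this problem has an approximate solution unless the masses are close to a lattice. So the only obstacle the learner can meet is the one the attack exploits.

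An adversary in total variation can delete the tail of a distribution, but malicious noise cannot. With budget $\epsilon$, it can round $m$ points up to a grid of spacing about $\epsilon/m$. The untouched tail fills the gaps of this grid unless $T(m)\lesssim\epsilon/m$. This is why $mT(m)$ decides the outcome.

Section 2 sets up the problem, Sections 3 and 4 contain the results, Section 5 discusses earlier work, and Section 6 concludes.

## 2. Problem Formulation

Let $\Omega=\mathcal X\times\{A,D\}$, where $\mathcal X$ is finite or countable, and let $P$ be a distribution on $\Omega\times\{0,1\}$ with $\beta=\min(P(A),P(D))>0$. A classifier is a map $f:\Omega\to[0,1]$, and it is deterministic if its values lie in $\{0,1\}$. Its accuracy is $\mathrm{Acc}(f,P)=\mathbb E[Yf+(1-Y)(1-f)]$. The score of a point is its conditional probability of label 1.

Write $P_z$ for the law of the point given group $z$. The *weight* of a point $\omega$ in group $z$ is $w_P(\omega)=P_z(\omega)$, so the weights sum to 2. Changing a classifier on a set of weight $x$ changes its accuracy by at most $x$.

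**Definition 1 (Demographic Parity).** The selection rate of $f$ on group $z$ is $r_z(f,P)=\mathbb E_{P_z}f$. Put $\Delta=r_A-r_D$ and $\mathrm{Unf}=|\Delta|$. We call $f$ *fair* on $P$ if $\mathrm{Unf}(f,P)=0$.

**Definition 2 (Shifts and Corruptions).** For $0<\epsilon<1$, a distribution $Q$ is an *$\epsilon$-shift* of $P$ if $TV(P,Q)\le\epsilon$. It is an *$\epsilon$-corruption* of $P$ if $Q=(1-\epsilon)P+\epsilon B$ for some distribution $B$, or equivalently if $Q\ge(1-\epsilon)P$.

Corruptions model malicious noise, and every $\epsilon$-corruption is an $\epsilon$-shift. Throughout, $\eta=\epsilon/\beta$. The following routine facts are proved in Appendix A.

**Claim 1 (Effect of a Shift).** *If $Q$ is an $\epsilon$-shift of $P$ and $\eta<1$, then $TV(P_z,Q_z)\le\eta$ for both groups. Hence each weight changes by at most $\eta$, the weight of any set and each $\Delta(f,\cdot)$ change by at most $2\eta$, and $\|w_P-w_Q\|_1\le4\eta$. If $Q$ is an $\epsilon$-corruption, then also $w_Q\ge(1-\eta)w_P$.*

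In the other direction, suppose we are given laws $Q_z$ with $TV(P_z,Q_z)\le\epsilon$, or with $Q_z\ge(1-\epsilon)P_z$. Keeping the group masses and scores of $P$ then yields an $\epsilon$-shift or an $\epsilon$-corruption, respectively.

### 2.1. Fair Bayes Optimal Classifiers

Let $\mathrm{Rand}(P)$ be the best accuracy of a fair classifier. Let $\mathrm{Det}_\tau(P)$ be the best accuracy of a deterministic classifier with unfairness at most $\tau$, and $\mathrm{Const}(P)$ that of a constant classifier. The maxima exist because accuracy and unfairness are continuous on the compact product space $[0,1]^\Omega$. Following Anonymous (2025), we evaluate both accuracy and fairness on the perturbed distribution.

**Definition 3 (Lattice Scale).** For $t>0$ and $0<\epsilon<1$, let
$$\rho_P(t)=\sum_{\omega}\mathrm{dist}(w_P(\omega),t\mathbb Z),\qquad \lambda(P,\epsilon)=\max\{t\in(0,\epsilon]:\rho_P(t)\le\epsilon\}.$$

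By dominated convergence, $\rho_P$ is continuous and tends to 0 as $t\to0$. So $\lambda$ is well defined and positive.

**Example 1 (Arithmetic Matters).** Let each group have $n$ points, and let $\epsilon\ge C/n$ for a large constant $C$. If all weights equal $1/n$, then $\lambda=\Theta(1/n)$. If the weights in each group are equally spaced from $1/(2n)$ to $3/(2n)$, then $\rho_P(t)=\Theta(\min(nt,1))$ once $t$ exceeds a constant multiple of $n^{-2}$. In that case $\lambda=\Theta(\epsilon/n)$.

**Definition 4 (Raising and Lowering Points).** For a deterministic $f$, the rejected points of $A$ and the accepted points of $D$ are *raising*. All other points are *lowering*.

Flipping the decision at a raising point increases $\Delta$ by the weight of that point, and flipping a lowering point decreases it by that weight. The raising points have total weight $1-\Delta$, and the lowering points have total weight $1+\Delta$.

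## 3. Robustness to Adversarial Distribution Shift

### 3.1. Non-Robustness Below the Lattice Scale

**Lemma 1 (Consecutive Grids).** *Let $L_A,L_D$ be laws on the two groups whose masses are multiples of $1/N$ and $1/(N+1)$, respectively. Suppose $TV(Q_A,L_A)+TV(Q_D,L_D)\le d$. Then every deterministic $h$ with $\mathrm{Unf}(h,Q)\le\tau$ disagrees with one of the two constant classifiers with $Q$-probability at most $(N+2)(\tau+d)$.*

*Proof.* The selection rates of $h$ under $L_A$ and $L_D$ are $r=a/N$ and $b/(N+1)$ for integers $a,b$. They differ by at most $\tau+d$. Multiplying by $N+1$ gives
$$\min(r,1-r)\le|a-b+r|\le(N+1)(\tau+d).$$
Both selection rates of $h$ under $Q$ are within $\tau+d$ of $r$, and the lemma follows. □

**Theorem 1 (Lattice Attack).** *For every $P$ and $0<\epsilon<1$, there is an $\epsilon$-shift $Q$, with the same group masses, such that for all $\tau\ge0$,*
$$\mathrm{Det}_\tau(Q)\le\mathrm{Const}(Q)+\frac{2\tau}{\lambda(P,\epsilon/3)}.$$

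*Proof.* Let $t=\lambda(P,\epsilon/3)$, and let $k(\omega)$ be an integer nearest to $w_P(\omega)/t$. Let $K_z$ be the sum of $k$ over group $z$. Since $\|tk-w_P\|_1\le\epsilon/3$,
$$|tK_A-1|+|tK_D-1|\le\epsilon/3.$$

Put $N=\max(K_A,K_D)$, $N_A=N$ and $N_D=N+1$. Obtain $k'$ by adding $N_z-K_z$ to $k$ at one point of each group $z$. We have $t(N_z-K_z)\le\epsilon/3+t\le2\epsilon/3$. So on group $z$, the vector $tk'$ is within $\epsilon$ of $P_z$ in $\ell_1$.

Let $Q_z=k'/N_z$ on group $z$. Its $\ell_1$ distance from $tk'$ is $|1-tN_z|\le\epsilon$, so $TV(P_z,Q_z)\le\epsilon$. Finally, $t(N+2)\le1+\epsilon/3+2t\le2$. Apply Lemma 1 with $d=0$. □

Taking $\tau=0$ shows that the failure in the four-point example occurs at every discrete distribution with $\mathrm{Det}_0(P)>\mathrm{Const}(P)$.

### 3.2. Robustness Above the Lattice Scale

The converse rests on two lemmas. Lemma 2 repairs a classifier using a light set with well-spread subset sums. Lemma 3 finds such a set whenever the weights are far from all coarse lattices.

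Given weights $w$, we say that a set $R$ *$\tau$-covers* a closed interval $I\subseteq[0,w(R)]$ if every point of $I$ is within $\tau$ of the weight of a subset of $R$.

**Lemma 2 (Repair).** *Let $w=w_Q$, let $f$ be deterministic with $e=\mathrm{Unf}(f,Q)$, and suppose $R$ $\tau$-covers $I$. Suppose the raising points of weight at most $|I|$ have total weight greater than $e+w(R)-|I|$, and likewise for the lowering points. Then some deterministic $h$ with $\mathrm{Unf}(h,Q)\le\tau$ differs from $f$ on a set of weight at most $e+2w(R)$.*

*Proof.* Let $x_+$ and $x_-$ be the total weights of the raising and lowering points of $f$ in $R$. First flip all lowering points of $R$. Now all points of $R$ are raising, and $-\Delta$ equals $y_0=x_--\Delta(f,Q)$.

Next we move $-\Delta$ into $I$. If $y_0>\max I$, then, because $\max I\ge|I|$,
$$y_0-\max I\le e+w(R)-|I|-x_+.$$
By hypothesis, the raising points outside $R$ of weight at most $|I|$ have total weight greater than this. Flip them one at a time. Each flip decreases $-\Delta$ by at most $|I|$, so after finitely many flips it lands in $I$. If $y_0<\min I$, then $\min I-y_0\le e+w(R)-|I|-x_-$, and we use lowering points in the same way.

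Let $y\in I$ be the value reached. The weight flipped outside $R$ is $|y-y_0|\le e+w(R)$. Finally, flip a subset of $R$ whose weight is within $\tau$ of $y$. □

**Lemma 3 (Inverse Theorem for Subset Sums).** *Let $0<\eta<1$, $u=(\eta/8)^5$ and $0<\tau\le u$. Let $v$ be nonnegative weights on a countable set, each at most $u$, with total at most 2. Suppose*
$$\sum_i\mathrm{dist}(v_i,t\mathbb Z)\ge4\eta\quad\text{for all }t\ge\tau.$$
*Then some set $R$ of positive-weight points with $v(R)\le7\eta$ $\tau$-covers an interval of length $2\eta$.*

*Proof.* **Heavy and light points:** Sort the positive weights as $v_1\ge v_2\ge\cdots$. Their total is at least $4\eta$, since $\mathrm{dist}(v_i,t\mathbb Z)\le v_i$. Let $n\ge1$ be the least index such that $\ell=\sum_{i>n}v_i\le3\eta$. Then $\ell>3\eta-u$, and $v_i\le2/n$ for $i>n$.

The first $n$ weights contribute at least $\eta$ to the sum in the hypothesis. Write $\|x\|$ for the distance from $x$ to $\mathbb Z$. Taking $t=1/|\xi|$ gives $\sum_{i\le n}\|\xi v_i\|\ge\eta|\xi|$. By Cauchy–Schwarz,
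$$\sum_{i\le n}\|\xi v_i\|^2\ge\frac{\eta^2\xi^2}{n}\qquad(|\xi|\le1/\tau).\tag{1}$$

**Thinning the heavy points:** Put each $i\le n$ into a set $J$ independently with probability $\eta$, and let $\varphi(\xi)=\prod_{i\in J}\cos(\pi\xi v_i)$. From $1-|\cos\pi x|\ge4\|x\|^2$ and (1),
$$\mathbb E|\varphi(\xi)|=\prod_{i\le n}\bigl(1-\eta(1-|\cos\pi\xi v_i|)\bigr)\le e^{-4\eta^3\xi^2/n}\qquad(|\xi|\le1/\tau).$$
So $\int_{|\xi|\le1/\tau}|\xi\varphi(\xi)|\,d\xi$ has expectation at most $n/(4\eta^3)$. Also $\mathbb E\,v(J)\le2\eta$. By Markov's inequality and a union bound, we can fix $J$ with
$$v(J)\le4\eta,\qquad\int_{|\xi|\le1/\tau}|\xi\varphi(\xi)|\,d\xi\le\frac n{\eta^3}.\tag{2}$$

**Covering a short interval:** Let $W=\frac12\sum_{i\in J}\sigma_iv_i$, with independent uniform signs $\sigma_i$. Then $W+v(J)/2$ is always a subset sum of $J$, and $\varphi(\xi)=\mathbb Ee^{2\pi i\xi W}$.

We use Selberg's minorant (see Vaaler, 1985). Let $\Psi(\xi)=1-|\xi|+\sin(2\pi|\xi|)/(2\pi)$ on $[-1,1]$, and $\Psi=0$ elsewhere. On $[0,1]$ it decreases from 1 to 0, and $\Psi(1/2)=1/2$. Direct integration gives
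$$\psi(x):=\int\Psi(\xi)e^{2\pi i\xi x}\,d\xi=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)},$$
which is nonpositive for $|x|\ge1$. Define
$$G(b)=\frac1\tau\,\mathbb E\,\psi\Bigl(\frac{W-b}\tau\Bigr)=\int\Psi(\tau\xi)\varphi(\xi)e^{-2\pi i\xi b}\,d\xi.$$
If $G(b)>0$, some value of $W$ is within $\tau$ of $b$. By (2), $|G'|\le2\pi n/\eta^3$.

Let $a=28/\eta^3$. We have $\mathbb EW^2\le u\,v(J)/4\le\eta u$. So for $|\xi|\le a$,
$$\varphi(\xi)\ge1-2\pi^2a^2\eta u=1-\frac{2\pi^2\cdot784}{32768}>\frac12.$$
Also $\tau a\le1/2$, so $\Psi(\tau\xi)\ge1/2$ in this range. Average $G$ against the Fejér probability density, whose Fourier transform is $(1-|\xi|/a)_+$. The average equals
$$\int_{-a}^a\Psi(\tau\xi)\varphi(\xi)(1-|\xi|/a)\,d\xi\ge\frac a4.$$
Hence $G(b_0)\ge7/\eta^3$ for some $b_0$. Since $7>2\pi$, the derivative bound gives $G>0$ on $[b_0-1/n,\,b_0+1/n]$. So every point of some closed interval of length $2/n$ is within $\tau$ of a subset sum of $J$.

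**Extending the interval:** Let $R=J\cup\{i>n\}$, so that $v(R)\le7\eta$. Translate the short interval by the partial sums $0,\ v_{n+1},\ v_{n+1}+v_{n+2},\dots$. The steps are at most $2/n$, so the translates cover an interval of length greater than $3\eta-u$. Every point of it is within $\tau$ of a subset sum of $R$. Intersecting with $[0,v(R)]$ removes length at most $2\tau\le2u$, which leaves more than $2\eta$. □

**Theorem 2 (Robustness at the Lattice Scale).** *Suppose $\eta=\epsilon/\beta\le1/12$ and all weights of $P$ are at most $(\eta/10)^5$. Let $\tau=\lambda(P,8\eta)$. Then every $\epsilon$-shift $Q$ of $P$ satisfies*
$$|\mathrm{Det}_\tau(Q)-\mathrm{Rand}(P)|\le18\eta.$$

*Proof.* **Finding a covering set:** Let $u=(\eta/8)^5$, so that all weights of $P$ are at most $u/2$. For $t\ge u$ we have $\rho_P(t)=2>8\eta$, and therefore $\tau<u$. By the maximality of $\tau$ and continuity, $\rho_P(t)\ge8\eta$ for all $t\ge\tau$.

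Let $v=w_Q$ where $w_Q\le u$, and $v=0$ elsewhere. At a point with $w_Q>u$ we have $w_P\le|w_Q-w_P|$. Hence $\|v-w_P\|_1\le\|w_Q-w_P\|_1\le4\eta$. Distance to $t\mathbb Z$ is 1-Lipschitz, so $v$ satisfies the hypothesis of Lemma 3. We obtain a set $R$ with $w_Q(R)\le7\eta$ that $\tau$-covers an interval $I$ of length $2\eta$.

**Repairing the Fair BOC:** For a given selection rate, the best classifier on a group accepts the scores above a threshold and fills the tied points one at a time. So some randomized Fair BOC of $P$ is fractional on at most one point per group. Round these points down to get a deterministic $f$. By Claim 1 and $\epsilon\le\eta/2$,
$$\mathrm{Unf}(f,Q)\le u+2\eta\le3\eta,\qquad\mathrm{Acc}(f,Q)\ge\mathrm{Rand}(P)-u-\epsilon\ge\mathrm{Rand}(P)-\eta.$$
All weights of $Q$ are at most $u+\eta\le|I|$. The raising and lowering points each have total weight at least $1-3\eta$, which exceeds $3\eta+7\eta-2\eta$. Lemma 2 therefore reaches unfairness at most $\tau$ by changing weight at most $17\eta$. This gives $\mathrm{Det}_\tau(Q)\ge\mathrm{Rand}(P)-18\eta$.

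**The other direction:** If $\mathrm{Unf}(h,Q)\le\tau$, then $\mathrm{Unf}(h,P)\le\tau+2\eta$. Scaling $h$ down on the group with the larger rate makes it fair on $P$, at an accuracy cost of at most $\tau+2\eta$. Thus $\mathrm{Acc}(h,Q)\le\mathrm{Rand}(P)+\epsilon+\tau+2\eta\le\mathrm{Rand}(P)+3\eta$. □

Under these assumptions, tolerance $\lambda(P,8\epsilon/\beta)$ retains the accuracy of the randomized Fair BOC up to $O(\epsilon/\beta)$. Tolerance $\delta\lambda(P,\epsilon/3)/2$ can lose all but $\delta$ of the advantage over a constant. The two bounds match up to the factor $24/\beta$ in the *argument* of $\lambda$. The values of $\lambda$ at the two arguments need not be comparable.

## 4. Robustness to Malicious Noise

**Definition 5 (Tail).** Let $T(m)$ be the total weight under $P$ outside the $m$ points of largest weight. Put
$$\kappa(P)=\liminf_{m\to\infty}mT(m),\qquad M(x)=\min\{m\ge1:mT(m)\le x\},$$
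with $M(x)=\infty$ if there is no such $m$.

Weights and probabilities differ by a factor of at most $1/\beta$, so either can be used to decide whether $\kappa(P)=0$. If the $i$-th largest weight is $\Theta(i^{-s})$ with $s>1$, then $\kappa(P)>0$ exactly when $s\le2$.

### 4.1. Exact Fairness

We first adapt the lattice attack, and then show what the adversary cannot change.

**Lemma 4 (Rounding Up).** *If $m\ge1$, $T(m)<1$ and $0<\epsilon<1$, then $P$ has an $\epsilon$-corruption $Q$ on which every deterministic $h$ disagrees with a constant classifier with probability at most*
$$\frac{4m}\epsilon\bigl(\mathrm{Unf}(h,Q)+T(m)\bigr).$$

*Proof.* Let $F$ consist of the $m$ heaviest points, and let $d_z=P_z(F^c)$. Then $d_A+d_D=T(m)<1$. Let $\bar P_z$ be $P_z$ conditioned on $F$. Put $N_A=N=\lceil m/\epsilon\rceil$ and $N_D=N+1$.

Round each mass of $(1-\epsilon)\bar P_z$ up to a multiple of $1/N_z$. The total is at most $1-\epsilon+m/N\le1$. Put the remainder on any point of group $z$, and call the resulting law $L_z$. Then
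$$Q_z=(1-d_z)L_z+P_z|_{F^c}$$
satisfies $Q_z\ge(1-\epsilon)P_z$ and $TV(Q_z,L_z)\le d_z$. Apply Lemma 1, noting that $N+2\le4m/\epsilon$. □

**Lemma 5 (Tails After a Shift).** *Let $Q$ be an $\epsilon$-shift of $P$ with $\eta<1$. Let $q_1\ge q_2\ge\cdots$ be the positive $Q$-weights of points in the support of $w_P$, padded with zeros if necessary. Put $V(k)=\sum_{i>k}q_i$. Then*
$$q_k\le\frac2k\bigl(T(\lfloor k/2\rfloor)+2\eta\bigr),\qquad V(k)\ge T(k)-2\eta.$$
*If $Q$ is an $\epsilon$-corruption, then $V(k)\ge(1-\eta)T(k)$.*

*Proof.* If $q_k>0$, at least $k/2$ of the first $k$ points lie outside the $\lfloor k/2\rfloor$ heaviest points of $P$. Each has $Q$-weight at least $q_k$, and by Claim 1 their total is at most $T(\lfloor k/2\rfloor)+2\eta$. For the other bounds, removing at most $k$ points from the support leaves $P$-weight at least $T(k)$. Now apply Claim 1. □

The next lemma is due to Kakeya (1914) when $\tau=0$. We include the proof in Appendix A.

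**Lemma 6 (Greedy Covering).** *If the summable weights $v_1,v_2,\dots$ of a set $R$ satisfy $v_k\le\tau+\sum_{i>k}v_i$ for all $k$, then $R$ $\tau$-covers $[0,v(R)]$.*

**Definition 6 (Stable and Two-Sided Classifiers).** Let $f$ be deterministic and fair on $P$. It is *stable* if for every $\delta>0$ there is $\epsilon>0$ such that every $\epsilon$-corruption admits a fair deterministic $h$ with $P(h\ne f)\le\delta$. It is *two-sided* if it has infinitely many raising points and infinitely many lowering points of positive weight.

**Theorem 3 (Tail Dichotomy).**

1. *If $\kappa(P)=0$, then for every $0<\epsilon<1$ there is an $\epsilon$-corruption on which the only fair deterministic classifiers are the two constants.*
2. *If $\kappa(P)>0$, every two-sided fair deterministic classifier is stable. If one of them attains $\mathrm{Det}_0(P)$, then $\mathrm{Det}_0(Q)\to\mathrm{Det}_0(P)$ as $\epsilon\to0$, uniformly over $\epsilon$-corruptions $Q$.*
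3. *A fair deterministic classifier with selection rate in $(0,1)$ is stable if and only if $\kappa(P)>0$ and it is two-sided.*

*Proof.* **Part 1:** The $\epsilon$-corruptions form a complete metric space under $TV$. For distinct points $\omega,\omega'$, let $O_{\omega,\omega'}$ be the set of corruptions on which no fair deterministic $h$ has $h(\omega)\ne h(\omega')$. There are countably many pairs. By the Baire category theorem, it suffices to show that each $O_{\omega,\omega'}$ is open and dense.

The deterministic classifiers separating $\omega$ from $\omega'$ form a compact set. For $Q\in O_{\omega,\omega'}$, their unfairness therefore has a positive minimum. Claim 1, applied at $Q$, shows that the minimum stays positive near $Q$. This proves openness.

For density, consider $Q'=(1-\epsilon')P+\epsilon'B$, where $0<\epsilon'<\epsilon$ and $B$ is finitely supported with positive mass at both $\omega$ and $\omega'$. Such distributions are dense among the $\epsilon$-corruptions. Outside a finite set, $w_{Q'}\le w_P$, so $\kappa(Q')=0$.

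Take any $\gamma\in(0,1/2)$ with $(1-\gamma)(1-\epsilon')\ge1-\epsilon$. Choose $m$ so that the tail $T'$ of $Q'$ satisfies
$$4mT'(m)/\gamma<\tfrac12\min(Q'(\omega),Q'(\omega')).$$
Lemma 4 gives a $\gamma$-corruption $Q''$ of $Q'$, which is also an $\epsilon$-corruption of $P$. On $Q''$, every fair deterministic classifier differs from a constant on a set too light to contain $\omega$ or $\omega'$. So $Q''\in O_{\omega,\omega'}$. Letting $\gamma\to0$ proves density.

**Part 2:** Fix a two-sided $f$, a number $\delta>0$, and $0<\kappa_0<\kappa(P)$. Choose $k_0$ so that $kT(k)\ge\kappa_0$ and $T(\lfloor k/2\rfloor)\le\kappa_0/8$ for all $k\ge k_0$. If $\eta\le\min(1/2,\kappa_0/16)$, then Lemma 5 gives, for every $\epsilon$-corruption,
$$q_k\le\frac{\kappa_0}{2k}\le\frac{T(k)}2\le V(k)\qquad(k\ge k_0).\tag{3}$$

Let $R$ be the support of $w_P$ with its $k_1$ heaviest points removed. Choose $k_1\ge k_0$ so that $P(R)\le\delta$ and the $k_1$-th largest weight strictly exceeds the next. This is possible because the support is infinite and the weights tend to zero. For small $\eta$, the $Q$-weights of $R$ are exactly $q_{k_1+1},q_{k_1+2},\dots$. By (3) and Lemma 6, the subset sums of $R$ fill $[0,w_Q(R)]$.

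Let $x_+$ and $x_-$ be the $Q$-weights of the raising and lowering points in $R$. Reassigning decisions on $R$ can change $\Delta$ by any amount in $[-x_-,x_+]$. Since $f$ is two-sided and $w_Q\ge w_P/2$, both numbers are bounded below independently of $Q$ and $\epsilon$. For small $\epsilon$ they exceed $2\eta\ge\mathrm{Unf}(f,Q)$. So $f$ can be made fair by changing it only on $R$, and it is stable.

If $f$ is optimal, stability gives $\mathrm{Det}_0(Q)\ge\mathrm{Det}_0(P)-o(1)$. For the reverse inequality, let $Q_j\to P$, and let $h_j$ attain $\mathrm{Det}_0(Q_j)$. Every subsequence of $(h_j)$ has a further subsequence that converges pointwise. By Claim 1 and dominated convergence, the limit is fair on $P$ and the accuracies converge to its accuracy. Hence $\limsup\mathrm{Det}_0(Q_j)\le\mathrm{Det}_0(P)$.

**Part 3:** Part 2 gives sufficiency, and Part 1 shows that $\kappa(P)>0$ is necessary. Suppose $f$ has only finitely many raising points of positive weight. Put all the noise on a rejected point of $A$ of positive weight. This makes $\Delta(f,Q)<0$ and leaves the support of the weights unchanged. Any fair deterministic $h$ must then flip one of those finitely many raising points. So $P(h\neq f)$ is bounded below independently of $\epsilon$. The case of lowering points is symmetric. □

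### 4.2. Approximate Fairness

For tails that decay regularly, the required tolerance is governed by $\epsilon/M(\epsilon)$. The proofs for this subsection are in Appendix A.

**Theorem 4 (Tolerance under Malicious Noise).**

1. *Let $\epsilon,\delta\in(0,1)$, and suppose $m=M(\delta\epsilon/8)$ is finite. Then some $\epsilon$-corruption satisfies $\mathrm{Det}_\tau(Q)\le\mathrm{Const}(Q)+\delta$ for $\tau=\delta\epsilon/(8m)$.*
2. *Let $K\ge1$, $C=35K^2$ and $\eta\le1/(2K)$. Suppose $T(\lfloor k/2\rfloor)\le K(T(k)+\eta)$ for all $k\ge1$. Let $f$ be deterministic and fair on $P$. Suppose its raising points of weight at most $K\eta$ have total weight at least $5\eta$, and likewise for its lowering points. Then every $\epsilon$-corruption satisfies*
$$\mathrm{Det}_\tau(Q)\ge\mathrm{Acc}(f,P)-C\eta\quad\text{for }\tau=C\eta/M(C\eta),$$
*where $\tau=0$ if $M(C\eta)=\infty$.*

**Example 2 (Zipf Distributions).** For $s>1$, define $P^{(s)}$ on $\mathcal X=\{1,2,\dots\}\times\{0,1\}$ as follows. Each group has mass $1/2$. In each group, the point $(i,b)$ has weight $i^{-s}/(2\zeta(s))$ and label $b$. This replaces each of the four points in the example of Anonymous (2025) by a Zipf law. Predicting $b$ is fair and has accuracy 1, while the constants have accuracy $1/2$.

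**Corollary 1 (Tight Rates).** *Fix $s>1$ and either noise model, and let $\tau_s(\epsilon)$ be as in the table of Section 1.1. There is $C=C(s)$ such that, for all small $\epsilon$, every perturbation $Q$ of $P^{(s)}$ of size $\epsilon$ satisfies*
$$\mathrm{Det}_{C\tau_s(\epsilon)}(Q)\ge1-C\epsilon.$$
*If $\tau_s(\epsilon)>0$, then for each $\delta\in(0,1)$ there is $c=c(s,\delta)>0$ such that some such perturbation satisfies*
$$\mathrm{Det}_{c\tau_s(\epsilon)}(Q)\le\tfrac12+\epsilon+\delta.$$

For $s\le2$, the exactly fair deterministic BOC of $P^{(s)}$ thus loses only $O(\epsilon)$ under malicious noise. Yet an arbitrarily small shift in total variation reduces its accuracy to about $1/2$.

## 5. Comparison with Previous Work

The closest work is Anonymous (2025), which builds on the description of the randomized Fair BOC by Agarwal & Deshpande (2022). Its non-robustness result concerns one distribution and zero tolerance. Theorem 1 covers all discrete distributions and positive tolerances, and Theorem 2 gives a converse for distributions with light points. The link to subset sums already appears in that paper's NP-hardness reduction from Partition.

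Konstantinov & Lampert (2022) and Celis et al. (2021) prove lower bounds by constructing clean distributions that become indistinguishable after corruption. Blum et al. (2024) obtain robustness by randomizing a hypothesis class, and their lower bounds use small groups. Our lower bounds hold even when the groups are balanced and the learner knows both $P$ and $Q$.

Randomization can be eliminated exactly on atomless distributions (Dvoretzky et al., 1951). With atoms, Cotter et al. (2019) bound the error of derandomization in terms of the sizes of the point masses, and Wu et al. (2022) study derandomization under metric fairness. In our setting, rounding the Fair BOC gives a tolerance equal to the largest weight. The lattice scale is at most twice that weight and can be far smaller. Example 1 shows that the orders of magnitude of the masses do not determine it.

The Fourier method of Lemma 3 comes from Littlewood–Offord theory (Halász, 1977; Tao & Vu, 2009). The quantity $1/\lambda$ is an $\ell_1$ relative of the essential least common denominator of Rudelson & Vershynin (2008). That theory bounds concentration from above, whereas we need a light set whose sums approach every point of an interval. Near-common divisors play a similar role for dense integer instances of Subset Sum (Galil & Margalit, 1991; Bringmann & Wellnitz, 2021). Lemma 3 allows arbitrary small real weights.

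Banakh et al. (2012) show that a generic sequence in $\ell_1$, in the sense of Baire category, has a Cantor set of subsums. Theorem 3 uses category within the smaller space of distributions that dominate $(1-\epsilon)P$. This restriction produces the threshold on $mT(m)$.

## 6. Conclusion

Under shifts in total variation, the single randomized point of the Fair BOC cannot be removed from any discrete distribution while keeping exact parity and nontrivial accuracy. When points are light, the lattice scale measures the tolerance needed to remove it. Under malicious noise, a heavy enough tail can replace it at no cost in fairness.

Several questions remain. We do not claim that the exponent 5 in Theorem 2 is optimal. Our upper bounds establish existence and do not give efficient algorithms. Our tolerance rates are proved only for Demographic Parity with two groups.

## Impact Statement

This work is theoretical. It is relevant where randomized decisions are not permitted, because it shows that a very strict parity tolerance can let a small manipulation of the data rule out every useful classifier.

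## A. Missing Proofs from Sections 2 and 4

### A.1. Proof of Claim 1

Since $\epsilon<\beta$, both groups have positive mass under $Q$. If $P(z)\ge Q(z)$, then every set $E$ in group $z$ satisfies
$$P_z(E)-Q_z(E)\le\frac{P(E)-Q(E)}{P(z)}\le\eta.$$
If $Q(z)>P(z)$, exchange the roles of $P$ and $Q$. This proves $TV(P_z,Q_z)\le\eta$, and the stated consequences follow by adding over the groups. For a corruption and a point of group $z$,
$$w_Q\ge\frac{(1-\epsilon)P(z)}{(1-\epsilon)P(z)+\epsilon}\,w_P\ge\Bigl(1-\frac\epsilon{P(z)}\Bigr)w_P.\qquad\square$$

### A.2. Proof of Lemma 6

Start with a target $y_0\in[0,v(R)]$. At step $k$, if $v_k\le y_{k-1}$, take $v_k$ and set $y_k=y_{k-1}-v_k$. Otherwise set $y_k=y_{k-1}$. We claim that $0\le y_k\le\tau+\sum_{i>k}v_i$. In the first case this follows by induction. In the second it follows from $y_k<v_k$ and the hypothesis. So the limiting remainder lies in $[0,\tau]$. □

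### A.3. Proof of Theorem 4

Part 1 follows from Lemma 4, because $T(m)<1$ and $(4m/\epsilon)(\tau+T(m))\le\delta$.

For Part 2, use the notation of Lemma 5, and let $u=(K+1)\eta$. Then $u\le1\le V(0)$. Let $j$ be the largest index with $V(j)\ge u$, and let $R$ consist of the points of rank greater than $j$. For $k>j$ we have $V(k)<u$. Lemma 5 and the assumption on $T$ give
$$T(k)<(K+3)\eta,\qquad q_k\le\frac{2(K(K+4)+2)\eta}k\le\frac{14K^2\eta}k.\tag{4}$$
In particular, $u\le w_Q(R)=q_{j+1}+V(j+1)\le16K^2\eta$.

Because $Q$ is a corruption, $V(k)\ge T(k)/2$. Suppose $k>j$ and $q_k>V(k)$. Then (4) gives $kT(k)\le28K^2\eta\le C\eta$. Hence $k\ge M(C\eta)$ and $q_k\le\tau$. So $q_k\le\tau+V(k)$ for all $k>j$, and by Lemma 6 the set $R$ $\tau$-covers $I=[0,w_Q(R)]$.

The raising points in the hypothesis each have $Q$-weight at most $u\le|I|$. Their total $Q$-weight is at least $3\eta$, while $\mathrm{Unf}(f,Q)\le2\eta$. The same holds for the lowering points. Lemma 2 gives a deterministic classifier with unfairness at most $\tau$ and accuracy at least
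$$\mathrm{Acc}(f,P)-\epsilon-2\eta-32K^2\eta\ge\mathrm{Acc}(f,P)-C\eta.\qquad\square$$

### A.4. Proof of Corollary 1

Here $\eta=2\epsilon$ and $T(m)=\Theta(m^{1-s})$. For small $x$, it follows that $M(x)=\infty$ when $s\le2$, and $M(x)=\Theta(x^{-1/(s-2)})$ when $s>2$.

The tail condition of Theorem 4 holds with $K=K(s)$. For the classifier that predicts $b$, the raising points of weight at most $\eta$ have total weight $\Theta(\eta^{1-1/s})$. This exceeds $5\eta$ for small $\eta$, and the same holds for the lowering points. Since $\mathrm{Const}(Q)\le1/2+\epsilon$, Theorem 4 gives both bounds for malicious noise.

For shifts, $\rho_P(t)\le\sum_\omega\min(w_P(\omega),t)=O(t^{1-1/s})$. So $\lambda(P,\epsilon/3)=\Omega(\epsilon^{s/(s-1)})$, and Theorem 1 gives the attack.

For the matching guarantee, note that Section A.3 uses the corruption property only to verify the hypothesis of Lemma 6. For any shift, (4) forces $k=\Omega(\epsilon^{-1/(s-1)})$ when $k>j$, and hence $q_k=O(\epsilon^{s/(s-1)})$. Lemma 6 applies with a tolerance of this order, and the rest of the argument is unchanged. □

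## B. Equal Opportunity and Predictive Equality

Assume that all four masses $P(z,y)$ are positive. Equal Opportunity (EO) requires equal true positive rates $\mathrm{TPR}_z$, and Predictive Equality (PE) requires equal false positive rates $\mathrm{FPR}_z$.

### B.1. One Fairness Notion

For EO, redefine the weight of a point $\omega$ in group $z$ as $P(\omega,1)/P(z,1)$. For PE, use $P(\omega,0)/P(z,0)$. Define $\kappa$, stability and two-sidedness using these weights and the corresponding notion.

**Theorem 5 (Tail Dichotomy for EO and PE).** *Parts 1 and 2 of Theorem 3 hold for EO and for PE.*

*Proof.* By symmetry it suffices to treat EO. A classifier satisfies EO exactly when it satisfies Demographic Parity conditionally on $Y=1$. Claim 1 and Lemma 5 hold with $\beta=\min_zP(z,1)$, by the same proofs.

For Part 1, apply Lemma 4 to the distribution conditioned on $Y=1$, leaving $P(Y=1)$ and the negative examples unchanged. In the density step, let $B$ give positive mass to $(\omega,1)$ and $(\omega',1)$, and read all probabilities conditionally on $Y=1$.

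For Part 2, the set $R$ decreases to the empty set as $k_1\to\infty$. So its full probability $P(R)$, including negative examples, can still be made at most $\delta$. The remaining steps are unchanged. □

### B.2. Two Fairness Notions

**Theorem 6 (Simultaneous Notions).** *For every discrete $P$ with all $P(z,y)>0$ and every $0<\epsilon<1$, there is an $\epsilon$-corruption on which the constants are the only deterministic classifiers that exactly satisfy at least two of Demographic Parity, EO and PE.*

*Proof.* We use the category argument of Theorem 3, with one open set for each pair of points $\omega,\omega'$ and each pair of notions. Openness follows as before, using the sum of the two unfairness measures.

For density, take $Q'$ and $\gamma$ as in that proof. Let $\mu_{z,y}$ be the law of the point under $Q'$ given $(z,y)$. Choose a finite set $F\ni\omega,\omega'$ with $\mu_{z,y}(F^c)\le\gamma/4$ for all $z,y$, and let $F_z$ be its part in group $z$. Keep the masses $Q'(z,y)$, and replace $\mu_{z,y}$ by
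$$\nu_{z,y}=(1-\gamma)\mu_{z,y}|_F+(\mu_{z,0}+\mu_{z,1})|_{F^c}+e_{z,y}.$$
Here $e_{z,y}$ is any nonnegative measure on $F_z$ that brings the total to 1. Its mass is at least $\gamma/2$. The result is a $\gamma$-corruption of $Q'$.

The laws $\nu_{z,1}$ and $\nu_{z,0}$ agree outside $F$. So $J_z=\mathrm{TPR}_z-\mathrm{FPR}_z$ depends only on the decisions in $F_z$. Write $\pi_z=Q'(Y=1\mid z)\in(0,1)$. Then
$$r_z=\mathrm{FPR}_z+\pi_zJ_z=\mathrm{TPR}_z-(1-\pi_z)J_z.$$
Any two of the three notions therefore imply $c_AJ_A=c_DJ_D$, for positive constants that do not depend on the measures $e_{z,y}$.

Consider a labeling of $F$ that is nonconstant on some $F_z$. For this labeling, the equation is a nontrivial affine condition on the measures $e_{z,y}$. Indeed, moving mass of $e_{z,1}$ from a rejected point to an accepted point changes exactly one side. There are finitely many labelings, so we can choose the measures to violate all of these conditions.

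A deterministic classifier that satisfies two notions is then constant on $F_A$ and on $F_D$. Every $\nu_{z,y}$ gives $F$ mass greater than $1/2$, so either notion forces the two constants to agree. The classifier therefore does not separate $\omega$ from $\omega'$. Letting $\gamma\to0$ proves density. □
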